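\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\alc}{\ensuremath{\mathcal{ALC}}}
\newcommand{\alch}{\ensuremath{\mathcal{ALCH}}}
\newcommand{\alchb}{\ensuremath{\mathcal{ALCH}^\bullet}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\pf}{{\bullet}}
\newcommand{\nn}{{\sim}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Md}{\mathsf{Mid}}
\newcommand{\Leaf}{\mathsf{Leaf}}
\newcommand{\df}[1]{\underline{#1}}

\begin{document}

\title{Connection proofs for \alc\ and defeasible \alch\ are triply exponential in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Connection proofs are triply exponential in the worst case}
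\institute{}
\maketitle

\begin{abstract}
This paper determines the worst-case cost of the clausal connection calculus for description logics from Horn \alc\ to \alchb, the extension of \alch\ with typicality on concepts and roles, under the standard translation into matrices. Active paths of doubly exponential length and proofs of triply exponential size are always sufficient and sometimes necessary. Hence every blocking condition that keeps paths singly exponential is incomplete. The lower bounds hold for every start clause, with either local lemmas or weak connectedness, and after exponentially many rounds of resolution on the matrix. The upper bounds yield a sound, complete and terminating connection procedure for \alchb. We also obtain tight bounds one exponential lower for \alc\ without a TBox, and one exponential higher for equality-free guarded sentences in normal form.
\end{abstract}

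\section{Introduction}

Proof methods for description logics (DLs) with exceptions have mostly been tableau systems, such as those of Giordano et al.\ for typical objects~\cite{giordano} and of Varzinczak for typical objects and pairs~\cite{varzinczak}. Bibel's connection method~\cite{bibel} has been put forward as an alternative. Freitas and Otten adapted it to \alc~\cite{freitas}, and their calculus was implemented in \textsc{Raccoon}~\cite{raccoon} and given a non-clausal form~\cite{palmeira}. Fernandes, Freitas, Varzinczak and Farias~\cite{source} then proposed a connection calculus for the defeasible DL \alchb.

This programme rests on two expectations. The first is that a blocking test like the one of DL tableaux turns the calculus into a decision procedure. The second is that the procedure needs little memory, because it works with a matrix and an active path and derives no new clauses. To assess either, one has to know how long the paths of a connection proof must be allowed to grow.

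Connection calculi are known to be weak proof systems in propositional logic~\cite{lmg,apu}, and Plaisted analysed their repeated solution of subgoals on Horn clauses~\cite{plaisted}. Supplying lemmas helps them considerably in practice~\cite{rawson}. A SAT-based variant decides the Bernays--Sch\"onfinkel class~\cite{eisenhofer}, where the Herbrand universe is finite. For DLs, the closest result we know of is by Alrabbaa et al.~\cite{alrabbaa}. They show that derivations by ground modus ponens in Horn DLs from Horn-\alc\ to Horn-$\mathcal{ALCHOI}$ have doubly exponential worst-case size when subproofs are shared. They leave the exact bound for tree-shaped derivations open.

In this paper we determine the exact number of exponentials for the clausal connection calculus, as shown in Table~\ref{tab}. A blocking condition can only discard proofs, so the lower bounds apply whichever condition is chosen. A complete prover for this calculus that stores its active path therefore needs doubly exponential memory on \alc, although the problem can be solved in singly exponential time. Without a TBox it needs exponential memory, although polynomial space suffices. The blocking test of~\cite{source}, in the reading made precise in Section~\ref{sec:example}, is incomplete. We replace it by a bound on the length of paths, which is correct for the well-founded semantics of \alchb\ and has the optimal number of exponentials. The construction also answers the question of Alrabbaa et al., and separates resolution from the connection calculus by a double exponential, which is the largest possible gap.

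\begin{table}[t]
\centering
\caption{Worst cases for the clausal connection calculus. The last two columns are lower and upper bounds (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The complexity classes are the known ones for \alc~\cite{baader} and the guarded fragment~\cite{graedel}.}\label{tab}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
Input & Consistency & Path length & Proof size\\
\hline
\alc\ without TBox & \textsc{PSpace} & 1-exponential & 2-exponential\\
Horn \alc\ to \alchb & \textsc{ExpTime} (\alc) & 2-exponential & 3-exponential\\
Guarded normal form & \textsc{2ExpTime} & 3-exponential & 4-exponential\\
\hline
\end{tabular}
\end{table}

Two ingredients of the lower bound are familiar: a binary counter that generates a tree of exponential height, as in~\cite{alrabbaa}, and Horn clauses that duplicate subgoals, as in~\cite{plaisted}. We gain the third exponential by duplicating subgoals along a depth-first \emph{tour of the whole tree}. An adversary argument in the style of Pudl\'ak and Impagliazzo~\cite{pudlak}, applied to two disjoint copies of the tour, then deals with start clauses, lemmas and resolvents. The upper bounds adapt type-counting arguments~\cite{pratt,graedel} to finite sets of ground instances.

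\section{The defeasible DL \alchb}

We recall the logic from~\cite{varzinczak,source}. A role $R$ is a role name $r$ or has the form $\pf r$. Iterating $\pf$ on roles adds nothing. Concepts are given by
\[
D ::= A \mid \neg D \mid D\sqcap D \mid D\sqcup D \mid \exists R.D \mid \forall R.D \mid \pf D,
\]
with $\top$ and $\bot$ as abbreviations. A knowledge base (KB) is a finite set of concept inclusions $D\sub E$ (the TBox), role inclusions $R\sub R'$, and assertions $D(a)$, $R(a,b)$ and $\neg R(a,b)$. We assume that there is at least one individual name. An \alc\ KB has neither $\pf$ nor role inclusions. The size of a KB or formula is its number of symbol occurrences.

\begin{definition}[Semantics]
A \df{bi-ordered interpretation} $\OO$ is a classical interpretation together with well-founded strict partial orders $<^\OO$ on its domain and $\ll^\OO$ on pairs of domain elements. The set $(\pf D)^\OO$ consists of the $<^\OO$-minimal members of $D^\OO$, and $(\pf r)^\OO$ of the $\ll^\OO$-minimal members of $r^\OO$. A KB is \df{consistent} if some bi-ordered interpretation satisfies it.
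\end{definition}

Entailment reduces to inconsistency by adding assertions that deny the query, so we only discuss inconsistency. We write $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

\section{From knowledge bases to matrices}

Concepts are kept in negation normal form (NNF), where $\neg$ stands only before names and $\pf$. We let $Y$ range over concepts and possibly negated roles, and write $\nn Y$ for the NNF of $\neg Y$. An \emph{item} is a term or a pair of terms. For items of the same kind, $q\prec p$ stands for the atom $q<p$ or $q\ll p$.

\begin{definition}[Translation~\cite{source}]
Put $\pi_t(A)=A(t)$ and $\pi_{(t,u)}(r)=r(t,u)$, and likewise for negated names. Translate $\sqcap,\sqcup$ by $\land,\lor$, and let
\begin{align*}
\pi_t(\exists R.D)&=\exists y\,[\pi_{(t,y)}(R)\land\pi_y(D)],\\
\pi_t(\forall R.D)&=\forall y\,[\pi_{(t,y)}(\nn R)\lor\pi_y(D)],\\
\pi_p(\pf Y)&=\pi_p(Y)\land\forall q\,[\neg(q\prec p)\lor\pi_q(\nn Y)],\\
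\pi_p(\neg\pf Y)&=\pi_p(\nn Y)\lor\exists q\,[q\prec p\land\pi_q(\pf Y)],
\end{align*}
where $q$ is a variable or a pair of variables. The sentence $\pi(\K)$ is the conjunction of the translated assertions, of $\forall x\,\pi_x(\nn D\sqcup E)$ for each $D\sub E$, of $\forall q\,[\pi_q(\nn R)\lor\pi_q(R')]$ for each $R\sub R'$, and of the \df{order axioms}, which say that $<$ and $\ll$ are transitive, irreflexive and asymmetric.
\end{definition}

\begin{definition}[Matrix]
A \df{clause} is a finite set of literals, read as a conjunction. A \df{matrix} is a set of clauses, read as the existential closure of their disjunction. Let $\varphi$ be a sentence in NNF with pairwise distinct bound variables. Its matrix $M(\varphi)$ is obtained as follows: replace each existential variable by a Skolem term over the universal variables bound above it, drop the quantifiers, negate, and distribute into disjunctive normal form. We write $M(\K)$ for $M(\pi(\K))$.
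\end{definition}

This is the matrix called $M(\neg\pi(\K))$ in~\cite{source}. On \alc\ KBs it agrees with the shortcut translation given there. We identify a Herbrand interpretation with its set of true ground atoms. A matrix is valid iff every Herbrand interpretation makes some ground instance of one of its clauses true, and $M(\varphi)$ is valid iff $\varphi$ is unsatisfiable.

A bi-ordered model of $\K$ satisfies $\pi(\K)$, since by well-foundedness and transitivity every non-minimal member of a set lies above a minimal one. So if $M(\K)$ is valid, then $\K$ is inconsistent. The converse follows from Lemma~\ref{lem:dl} below.

\begin{definition}[Horn clauses and programs]
A clause is \df{Horn} if it has at most one negative literal. Its positive literals form its \df{body}. If it has a negative literal $\neg A$, it is \df{definite} with \df{head} $A$, and otherwise it is \df{headless}. A KB is Horn if all clauses of its matrix are. A \df{program} $\Pi$ is a finite set of definite clauses. Its \df{least model} $J(\Pi)$ is the least set of ground atoms that contains the head of a ground instance of a clause of $\Pi$ whenever it contains the body.
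\end{definition}

For example, $A\sub\forall r.B$ yields the definite clause $\{A(x),r(x,y),\neg B(y)\}$, which we also write as the rule $A(x)\land r(x,y)\to B(y)$.

\begin{definition}[Guarded normal form]
A sentence is in \df{guarded normal form} if it is a conjunction of ground disjunctions of literals and of sentences
\[
\forall\bar x\,(\alpha\to L_1\lor\dots\lor L_k)\qquad\text{and}\qquad\forall\bar x\,(\alpha\to\exists\bar y\,\beta),
\]
where $\alpha,\beta$ are atoms, $\alpha$ contains all of $\bar x$, and the $L_i$ are literals. The signature has at least one constant, no other function symbols, and no equality.
\end{definition}

Naming subformulae brings any equality-free guarded sentence into this form while preserving satisfiability (cf.~\cite{graedel}). We state our results for the normal form.

\section{Connection calculus}

The calculus of~\cite{source}, without blocking, is the standard clausal connection calculus with Start, Reduction and Extension rules and one global substitution. Variables left unbound in a finished proof can be replaced by a constant. Recording each solved literal as a node then gives the following object.

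\begin{definition}[Connection tree]
A \df{connection tree} for a matrix $M$ is a finite ordered tree whose non-root nodes are labelled by ground literals, such that:
\begin{description}
\item[(St)] for some $C\in M$ and ground substitution $\theta$, the root has one child labelled $K\theta$ for each $K\in C$, in any order, and no other children.
\end{description}
Every other node $v$, with label $L$, satisfies one of the following:
\begin{description}
\item[(Red)] $v$ is a leaf, and the complement $\overline L$ labels an ancestor of $v$;
\item[(Ext)] for some $C\in M$, $K\in C$ and ground $\theta$ with $K\theta=\overline L$, the node $v$ has one child labelled $K'\theta$ for each $K'\in C\setminus\{K\}$, in any order, and no other children.
\end{description}
We say that $C\theta$ is \df{applied} at the node, and call $K\theta$ in (Ext) the \df{connected} literal. The \df{size} of the tree is its number of non-root nodes. Its \df{depth} is the largest number of such nodes on a branch.
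\end{definition}

Conversely, a tree gives a proof by taking a fresh copy of the clause at each application. The size of the tree counts the Reduction and Extension steps, and the labels above a node are the instantiated active path. We do not require regularity and do not restrict the start clause. Our lower bounds also cover two common relaxations~\cite{letzstenz,otten}.

\begin{definition}[Liberal tree]
In a tree \df{with lemmas}, a node $v$ with label $L$ may also satisfy:
\begin{description}
\item[(Lem)] $v$ is a leaf, and $L$ labels a left sibling of $v$ or of an ancestor of $v$.
\end{description}
In a \df{weakly connected} tree, the connected literal in (Ext) may be the complement of the label of $v$ or of any ancestor of $v$. A \df{liberal tree} is a tree of either kind. It does not combine the two relaxations.
\end{definition}

Every connection tree is liberal.

\begin{lemma}[Soundness]\label{lem:sound}
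A matrix that has a liberal tree is valid.
\end{lemma}

\begin{proof}
Suppose a Herbrand interpretation makes all ground instances false. From the root, always move to the leftmost false child. The nodes visited are false and their left siblings are true, so none satisfies (Red) or (Lem). A connected literal is true, so a false child always exists. This contradicts finiteness.
\qed\end{proof}

We use the ground completeness of regular connection tableaux~\cite{lmg,letzstenz}: \emph{every finite valid set of ground clauses has a connection tree in which no literal occurs twice on a branch.}

\begin{lemma}[Ground completeness]\label{lem:ground}
Let the clauses of $M$ have at most $w\geq2$ literals. If some valid set of ground instances of clauses of $M$ contains $z$ atoms, then $M$ has a connection tree that applies only these instances and has depth at most $2z+1$ and size at most $w^{2z+2}$.
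\end{lemma}

\begin{proof}
The quoted theorem gives a tree of depth at most $2z$ for the instances. Where a substitution merges literals of a clause, duplicate the corresponding subtree. Close any additional occurrence of a connected literal by (Red). Every node has at most $w$ children.
\qed\end{proof}

Finally, we allow derived clauses, with variables, to be added to the matrix.

\begin{definition}[Rounds of resolution]
Let $\Res^0(M)=M$. The matrix $\Res^{m+1}(M)$ consists of the clauses of $\Res^m(M)$, their factors, and all binary resolvents of such clauses and factors.
\end{definition}

\begin{remark}\label{rem:order}
For an \alc\ KB, the clauses $\Phi$ of the order axioms share no predicate with the remaining clauses $M$. Hence $\Res^m(M\cup\Phi)=\Res^m(M)\cup\Res^m(\Phi)$, and a liberal tree uses only the part containing its start clause. Empty orders falsify every clause of $\Res^m(\Phi)$, so by Lemma~\ref{lem:sound} this part is $\Res^m(M)$. We therefore ignore $\Phi$ in the lower bounds.
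\end{remark}

\section{Lower bounds}

\subsection{Ladders}

\begin{definition}[Ladder]
Let $\Pi$ be a program in which some predicates are designated as \df{token predicates}. A \df{ladder} of length $N$ in $\Pi$ is a sequence $X_1,\dots,X_N$ of pairwise disjoint two-element sets of ground atoms such that:
\begin{description}
\item[(L1)] if the head of a clause has no token predicate, neither has its body;
\item[(L2)] $X_1\cup\dots\cup X_N$ is the set of atoms of $J(\Pi)$ with a token predicate;
\item[(L3)] if $i<N$ and a ground instance of a clause of $\Pi$ has its head in $X_i$ and its body in $J(\Pi)$, then its body atoms with a token predicate are exactly those of $X_{i+1}$.
\end{description}
The members of $X_i$ are the \df{tokens} of \df{level} $i$.
\end{definition}

A proof that starts in the middle of a ladder can move both forwards and backwards. To force it to go backwards through a whole ladder, we use two copies.

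\begin{definition}[Doubled matrix]
Let $\Pi'$ be a copy of $\Pi$ with fresh, \df{primed} predicate and Skolem symbols, and let $X_1'$ be the copy of $X_1$. The \df{doubled matrix} is $\widehat\Pi=\Pi\cup\Pi'\cup\{G\}$, where $G$ is the headless clause $X_1\cup X_1'$.
\end{definition}

The matrix $\widehat\Pi$ is valid, because an interpretation that falsifies all instances of $\Pi\cup\Pi'$ contains $J=J(\Pi)\cup J(\Pi')$ and hence makes $G$ true. In this subsection, \emph{true} and \emph{false} refer to $J$, and \emph{token} always means an unprimed token.

By induction on $m$, every clause of $\Res^m(\widehat\Pi)$ is headless, or definite and entirely unprimed, or definite and entirely primed. Moreover, the definite clauses satisfy (L1), and a ground instance of one of them with a true body has a true head.

\begin{lemma}[Bounded progress]\label{lem:progress}
Let $C$ be a ground instance of a clause of $\Res^m(\widehat\Pi)$ with a true body. Suppose that either $C$ is headless and $i=0$, or its head is a token of level $i$. If $i+2^m\leq N$, then there is $j$ with $i<j\leq i+2^m$ such that the body of $C$ contains $X_j$ and all tokens in the body have levels in $\{i+1,\dots,j\}$.
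\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$, the claim is (L3) or the definition of~$G$.

Consider round $m+1$, with $i+2^{m+1}\leq N$. Instances of old clauses and of their factors are covered by the induction hypothesis. Otherwise there are ground instances $C_1,C_2$ of clauses of $\Res^m(\widehat\Pi)$ such that the head $A$ of $C_2$ is in the body of $C_1$, the clauses $C$ and $C_1$ have the same head or are both headless, and
\[
(\mathrm{body}(C_1)\setminus\{A\})\cup\mathrm{body}(C_2)\ \subseteq\ \mathrm{body}(C)\ \subseteq\ \mathrm{body}(C_1)\cup\mathrm{body}(C_2).
\]
The body of $C_2$ is true. Hence so is $A$, and so is the body of $C_1$. Let $j_1$ be the level that the induction hypothesis gives for $C_1$.

If $A$ is not a token, then $C_2$ contains no token by (L2) and (L1), and we take $j=j_1$. Otherwise $A$ has a level $i_2$ with $i<i_2\leq j_1\leq i+2^m$. The induction hypothesis applies to $C_2$ and gives $j_2$ with $i_2<j_2\leq i+2^{m+1}$. Take $j=\max(j_1,j_2)$. If $j=j_2$, then $X_j\subseteq\mathrm{body}(C_2)$. If not, then $i_2<j_2<j_1$, so $X_j\subseteq\mathrm{body}(C_1)\setminus\{A\}$. In both cases all tokens of the two bodies have levels in $\{i+1,\dots,j\}$.
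\qed\end{proof}

\begin{proposition}\label{prop:ladder}
Let $\Pi$ have a ladder of length $N\geq2^m$, and let $Q=\lfloor N/2^m\rfloor$. Every liberal tree for $\Res^m(\widehat\Pi)$ has a branch with at least $Q$ distinct literals, and has size at least $2^Q$.
\end{proposition}

\begin{proof}
By the symmetry between the two copies, we may assume that the start clause is headless or primed.

The \emph{level} of a node is the largest level of a token that labels it or an ancestor, and $0$ if there is none. We mark nodes from the top down, starting with the root. A marked node is \emph{live} if its level is at most $N-2^m$. At each live node we proceed as follows.
\begin{enumerate}
\item[(a)] If some child is false, mark the leftmost false child.
\item[(b)] Otherwise, consider the tokens of largest level that label children. For each of them, mark the leftmost child with that label.
\end{enumerate}
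Thus every marked label is false or a token, and all left siblings of marked nodes are true.

\paragraph{Step 1: every marked label is positive or primed, and no marked node satisfies (Red).}
We argue along the branch. A negative unprimed literal occurs only in an unprimed definite clause, and such a clause is not the start clause. If it is applied at a marked node, it is connected to an unprimed label on the branch, which is positive by induction. So its only negative literal is the connected one and labels no child. This proves the first claim. Two complementary marked labels would therefore both be primed, hence both false, which is impossible.

\paragraph{Step 2: case (b) marks two children.}
Suppose an instance $C$ is applied at a live node $v$ and no child is false. The connected literal, if any, is the complement of a marked label. So it is true, or it is the negation of a token on the branch. In the second case, $C$ has a true body and that token as its head. In the first case, and at the root, all literals of $C$ are true, so $C$ is headless. Lemma~\ref{lem:progress} thus applies, with $i$ at most the level of $v$, and yields a level $j$. By Step~1, the connected literal is negative or primed, so all tokens in the body label children. Hence exactly two children are marked, and their labels form $X_j$. Their level exceeds that of $v$ by at most $2^m$. If $C$ has a head, then $j$ is larger than its level.

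\paragraph{Step 3: no marked node satisfies (Lem).}
This concerns only trees with lemmas, in which every extension is connected to the label of the extended node.

A false marked node does not satisfy (Lem), because left siblings of marked nodes are true. It has the level of its parent, so it is live, and by Step~1 it is extended. If its label were positive, it would be the head of the applied instance. Some body atom would then be false, and the marked child would again be positive and false. As the tree is finite, this cannot happen. So all false marked labels are negative, and hence primed. They come from primed definite clauses, so their siblings are primed as well.

A token has only positive children. Its marked children are therefore tokens, and they have a larger level by Step~2. Consequently,
\begin{equation}\label{eq:shape}
\parbox{0.8\textwidth}{a marked branch consists of false negative primed literals, followed by tokens of strictly increasing levels.}
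\end{equation}
No sibling of a marked token is a token of larger level. Hence the label of a marked token $v$ does not label a sibling of a proper ancestor of $v$. By the choice in (b), it does not label a left sibling of $v$ either.

\paragraph{Step 4: counting.}
By Steps 1 and 3, an instance is applied at every live node. So a live node has either one marked child, of the same level, or two marked children, whose level is larger by at most $2^m$. A maximal marked branch therefore ends at a level above $N-2^m$. Along it the level increases at least $Q$ times. Each increase adds a new token and occurs at a node with two marked children. Since this holds for every maximal marked branch, the marked subtree has at least $2^Q$ leaves.
\qed\end{proof}

\subsection{Touring a tree}

\begin{definition}[Frame and tour]
The token predicates are the concept names $\In_j,\Md_j,\Out_j$ for $j=1,2$. We abbreviate $\In_1\sqcap\In_2$ by $\In$, and similarly for $\Md$ and $\Out$. The \df{tour} consists of the clauses of the following axioms, for $j=1,2$:
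\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\In_j(a), & \In\sub\forall\ell.\In_j, & \exists\ell.\Out\sub\Md_j,\\[2pt]
\In\sqcap\Leaf\sub\Out_j, & \Md\sub\forall r.\In_j, & \exists r.\Out\sub\Out_j.
\end{array}
\]
A \df{frame} of height $h$ is a program without token predicates in whose least model $\ell$ and $r$ are the left-child and right-child relations of a complete binary tree of height $h$ with root $a$, and $\Leaf$ is the set of its $2^h$ leaves.
\end{definition}

\begin{lemma}\label{lem:tour}
The union of a frame of height $h$ and the tour has a ladder of length $5\cdot2^h-3\geq2^{h+1}$ with $X_1=\{\Out_1(a),\Out_2(a)\}$.
\end{lemma}

\begin{proof}
Write $\In[t]$ for $\{\In_1(t),\In_2(t)\}$, and similarly $\Md[t]$ and $\Out[t]$. For a leaf $t$, let $\omega(t)$ be the sequence $\In[t],\Out[t]$. For an inner node $t$ with children $t_\ell,t_r$, let
\[
\omega(t)=\In[t],\ \omega(t_\ell),\ \Md[t],\ \omega(t_r),\ \Out[t].
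\]
The sequence $\omega(a)$ consists of $2\cdot2^h+3(2^h-1)$ pairwise disjoint sets.

The tour derives only atoms with token predicates, so it does not change the tree. Consider the ground instances of tour clauses whose $\ell$-, $r$- and $\Leaf$-atoms hold in the least model of the frame. They are the two facts $\In_j(a)$ and, for any two consecutive entries $X,X^+$ of $\omega(a)$ and each $A\in X^+$, one instance with head $A$ whose body atoms with a token predicate form $X$. Hence the atoms derived by the tour are exactly those in $\omega(a)$, and the reverse of $\omega(a)$ is a ladder.
\qed\end{proof}

\begin{definition}[Counter]
The \df{counter} with $b$ bits consists of the clauses of the following axioms, for $s\in\{\ell,r\}$ and all $i$ for which the indices lie in $\{0,\dots,b-1\}$:
\[
\begin{array}{l@{\qquad}l}
Z_i(a), & F_i\sub\forall s.Z_i,\\
U_0\sub F_0,\quad F_i\sqcap U_{i+1}\sub F_{i+1}, & Z_i\sub H_i,\quad H_i\sub H_{i+1},\\
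Z_0\sub\forall s.U_0, & F_i\sqcap Z_{i+1}\sub\forall s.U_{i+1},\\
H_i\sqcap Z_{i+1}\sub\forall s.Z_{i+1}, & H_i\sqcap U_{i+1}\sub\forall s.U_{i+1},\\
H_{b-1}\sub\exists s.\mathsf{Node}, & F_{b-1}\sub\Leaf.
\end{array}
\]
\end{definition}

\begin{lemma}\label{lem:counter}
The counter with $b$ bits is a frame of height $2^b-1$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be the Skolem symbols for $\ell$ and $r$. The only derivable role atoms have the forms $\ell(t,f(t))$ and $r(t,g(t))$. Read $Z_i$ and $U_i$ as saying that bit $i$ is $0$ and $1$, respectively. Suppose a term $t$ carries exactly the bits of a number $c$. Then $F_i(t)$ is derivable iff bits $0,\dots,i$ are all $1$, and $H_i(t)$ is derivable iff one of them is $0$. If $c<2^b-1$, then $t$ gets both successors and is not in $\Leaf$, and the value restrictions give the successors exactly the bits of $c+1$. If $c=2^b-1$, then $t$ is in $\Leaf$ and gets no successor. The term $a$ carries $0$, and the claim follows by induction on terms.
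\qed\end{proof}

\begin{definition}[The KBs $\K_n$]
The KB $\K_n$ consists of the axioms of the counter with $n+1$ bits and of the tour, a primed copy of all these axioms, and the assertion $(\neg(\Out\sqcap\Out'))(a)$.
\end{definition}

\begin{theorem}[Lower bounds]\label{thm:lower}
For every $n\geq1$ and $k\in\{1,2,3\}$ there is an inconsistent input, namely
\begin{description}
\item[$k=1$:] an \alc\ KB of size $O(n^2)$ that consists of one assertion,
\item[$k=2$:] the Horn \alc\ KB $\K_n$, of size $O(n)$,
\item[$k=3$:] a sentence of size $O(n^2)$ in guarded normal form,
\end{description}
whose matrix $M$ has the following property. For every $m\leq\exp_{k-1}(n)$, every liberal tree for $\Res^m(M)$ has a branch with at least $\exp_k(n)$ distinct literals and has size at least $\exp_{k+1}(n)$. In particular, this holds for every connection tree for $M$.
\end{theorem}

\begin{proof}
In each case the matrix is, up to Remark~\ref{rem:order}, the doubled matrix of a program with a ladder of length $N\geq2^{h+1}$, where $h+1\geq2\exp_{k-1}(n)$. So it is valid, and $\lfloor N/2^m\rfloor\geq\exp_k(n)$. Proposition~\ref{prop:ladder} then gives the claim.

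\paragraph{Case $k=2$.} Apply Lemmas~\ref{lem:tour} and~\ref{lem:counter} with $h=2^{n+1}-1$.

\paragraph{Case $k=1$.} Let $h=2n-1$. We use a single role $s$. In the tour, read $\exists\ell.D$ as $\exists s.(\mathsf{Left}\sqcap D)$ and $\forall\ell.D$ as $\forall s.(\neg\mathsf{Left}\sqcup D)$, and treat $r$ in the same way with $\mathsf{Right}$. Write $\forall s^i$ for $i$ nested restrictions. Let $E$ be the conjunction of
\begin{itemize}
\item $\In$ and $\forall s^h.\Leaf$;
\item $\forall s^i.(\exists s.\mathsf{Left}\sqcap\exists s.\mathsf{Right})$ for $0\leq i<h$;
\item $\forall s^i.(\nn D_1\sqcup D_2)$ for $0\leq i\leq h$ and each inclusion $D_1\sub D_2$ of the tour.
\end{itemize}
The clauses of $E(a)$ form a program. In its least model, $s$ is the edge relation of a complete binary tree of height $h$, and $\mathsf{Left}$, $\mathsf{Right}$ and $\Leaf$ hold exactly at the left children, right children and leaves. The prefix $\forall s^i$ only adds to a body a chain of $i$ $s$-atoms from $a$ to the current node, and each node is reached by exactly one such chain. So the proof of Lemma~\ref{lem:tour} gives the same ladder. The required assertion is $(E\sqcap E'\sqcap\neg(\Out\sqcap\Out'))(a)$.

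\paragraph{Case $k=3$.} We write the counter with $b=2^{n+1}$ bits succinctly, so that $h+1=2^b\geq2\exp_2(n)$. First we make three changes that do not affect the tree. Drop $\mathsf{Node}$. Replace the facts $Z_i(a)$ by $Z_0(a)$ and the rules $Z_i(a)\to Z_{i+1}(a)$. In each rule coming from a value restriction of the counter, replace $s(x,y)$ by $W_i(x,y)$, where $i$ is the index of the head, and add the rules
\[
s(x,y)\to W_0(x,y),\qquad W_i(x,y)\to W_{i+1}(x,y).
\]
Now turn every bit index into $n+1$ further arguments that hold its binary digits, using constants $0$ and $1$. A fixed index becomes a tuple of constants. A rule scheme that mentions only $i$ becomes one rule with variables in these positions. A scheme that mentions $i$ and $i+1$ becomes $n+1$ rules, in which $i$ and $i+1$ are
\[
(z_1,\dots,z_c,0,1,\dots,1)\quad\text{and}\quad(z_1,\dots,z_c,1,0,\dots,0)\qquad(0\leq c\leq n).
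\]
Only $0$ and $1$ are ever derived in the new positions, so this program is a frame of height $2^b-1$. It has $O(n)$ rules of size $O(n)$. Each of its rules with variables has a body atom that contains all of them: the $W$-atom if there is one, and any body atom otherwise. In the tour, the $\ell$-, $r$- or $\Leaf$-atom plays this role. The Skolem terms come from the sentences $\forall x\,(H(x,1,\dots,1)\to\exists y\,s(x,y))$. Adding the tour, the primed copy and the negation of the ground clause $G$ thus gives a sentence in guarded normal form.
\qed\end{proof}

\subsection{Two consequences for other proof systems}

\begin{corollary}[Comparison with resolution]
There are Horn \alc\ KBs of size $O(n)$ whose matrices have resolution proofs with $O(n)$ steps, but only connection trees of size at least $\exp_2(n)$. Conversely, a matrix with at most $w\geq2$ literals per clause and a resolution proof with $m$ steps has a connection tree of size at most $w^{w2^{m+1}+2}$.
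\end{corollary}

\begin{proof}
In $\K_n$, replace both counters by copies of the frame given by $V_0(a)$, $V_n\sub\Leaf$, and $V_i\sub\exists s.V_{i+1}$ for $i<n$ and $s\in\{\ell,r\}$. The lower bound follows from Lemma~\ref{lem:tour} and Proposition~\ref{prop:ladder}.

By resolution we derive $V_i(x)\land\In_1(x)\land\In_2(x)\to\Out_j(x)$ for $j=1,2$ and $i=n,\dots,0$. For $i=n$ this takes one step for each $j$. For $i<n$, let $f_i,g_i$ be the Skolem symbols of the axioms for $V_i$. We successively derive the rules with the same body and the heads $\In_j(f_i(x))$, $\Out_j(f_i(x))$, $\Md_j(x)$, $\In_j(g_i(x))$, $\Out_j(g_i(x))$ and $\Out_j(x)$. Each takes a bounded number of steps from the previous ones, the input, and the two rules for $i+1$. After doing the same for the primed copy, a bounded number of steps gives the empty clause.

For the converse, unfold the resolution proof into a tree with at most $2^m$ leaves and instantiate it. The leaves form a valid set of ground instances with at most $w2^m$ atoms, and Lemma~\ref{lem:ground} applies.
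\qed\end{proof}

Alrabbaa et al.~\cite{alrabbaa} consider proofs that derive ground atoms by modus ponens from a Skolemised Horn TBox in normal form, with a replacement rule for the equalities caused by nominals. The \emph{tree size} of such a proof is the size of its unfolding into a tree. Their Lemma~12 states that, for Horn-$\mathcal{ALCHOI}$, there is always a proof whose number of vertices is doubly exponential in the TBox and polynomial in the ABox. The corresponding question for tree size is left open in their Section~4.3.

\begin{corollary}[Tree size]
For every DL between Horn-\alc\ and Horn-$\mathcal{ALCHOI}$, the worst-case least tree size of a proof of $\mathcal T\cup\{A(a)\}\models B(a)$, in the sense of~\cite{alrabbaa}, is triply exponential in the size of $\mathcal T$.
\end{corollary}

\begin{proof}
The upper bound follows by unfolding the proof given by their Lemma~12.

For the lower bound, take one copy of the counter with $n$ bits and of the tour, and normalise it as follows. Replace each assertion $P(a)$ by $A\sub P$. Introduce a fresh name for each conjunction on the left of a value restriction of the counter. Treat each $P\in\{\In,\Md,\Out\}$ as a concept name with the axiom $P_1\sqcap P_2\sub P$, and let $B=\Out$. The resulting TBox has size $O(n)$.

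All ground atoms in a proof belong to the least model. Let $X_1,\dots,X_N$ be as in Lemma~\ref{lem:tour}. An atom $P(t)$ can only be derived from both atoms of $P[t]$. If $X_{i+1}=P[t]$, an atom of $X_i$ can only be derived with the premise $P(t)$. So the unfolded proof contains at least $2^i$ occurrences of atoms of $X_i$ for every $i\leq N$, and $N\geq\exp_2(n)$.
\qed\end{proof}

\section{Upper bounds and a decision procedure}

\subsection{Admissible sets of terms}

Skolem symbols may have several arguments, so a bound on the nesting depth of terms would lose an exponential. We count distinct subterms instead.

\begin{definition}[Admissible set]
Let $\varphi$ be an equality-free sentence in NNF whose signature has $c\geq1$ constants and no other function symbols, and let $d\geq c$. A set of ground terms over these constants and the Skolem symbols of $M(\varphi)$ is \df{admissible} if it contains the $c$ constants, is closed under subterms, and has at most $d$ elements. Let $T_d$ be the union of all admissible sets. A \df{$d$-instance} is a ground instance of a clause of $M(\varphi)$ in which the variables are replaced by members of $T_d$.
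\end{definition}

\begin{lemma}\label{lem:count}
Let $w\geq2$ bound the size of $\varphi$ and the number of symbols of $M(\varphi)$, and let $\rho\geq1$ bound their arities. There is a number $\nu$, polynomial in $d$, $\rho$ and $\log w$, such that $|T_d|\leq2^\nu$ and the following holds. If the set of $d$-instances is valid, then $M(\varphi)$ has a connection tree of depth at most $2^\nu$ and size at most $\exp_2(\nu)$ that applies only $d$-instances.
\end{lemma}

\begin{proof}
A member of $T_d$ is built in at most $d$ steps, each of which applies a symbol to terms built before. So $|T_d|\leq d(wd^\rho)^d$. The arguments of literals in $M(\varphi)$ are variables, constants, or Skolem symbols applied to variables. Hence the $d$-instances contain at most $w(|T_d|+w|T_d|^\rho)^\rho$ atoms. Clauses have at most $w$ literals, and Lemma~\ref{lem:ground} applies.
\qed\end{proof}

\begin{lemma}\label{lem:hintikka}
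Let $J$ be a Herbrand interpretation that makes all $d$-instances false. Then there are sets of sentences $\HH(S)$, for admissible $S$, such that:
\begin{description}
\item[(H1)] $\varphi\in\HH(S)$, all literals in $\HH(S)$ are true in $J$, and $\HH(S)\subseteq\HH(S')$ whenever $S\subseteq S'$;
\item[(H2)] $\HH(S)$ contains both parts of each of its conjunctions, some part of each of its disjunctions, and $\psi[x/t]$ for all $t\in S$ whenever it contains $\forall x\,\psi$;
\item[(H3)] if $\exists y\,\psi\in\HH(S)$ and $|S|<d$, then there is a term $t$ such that $S\cup\{t\}$ is admissible and $\psi[y/t]\in\HH(S\cup\{t\})$.
\end{description}
\end{lemma}

\begin{proof}
An \emph{environment} $\eta$ for an occurrence of a subformula $\psi$ of $\varphi$ assigns ground terms to all variables bound above that occurrence. We define when $\psi$ \emph{holds} under $\eta$. Literals are evaluated in $J$, and $\land,\lor$ have their usual meaning. A universal variable ranges over $T_d$. An existential variable receives its Skolem term, instantiated by $\eta$.

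By assumption, the quantifier-free Skolem form of $\varphi$ is true in $J$ under all substitutions into $T_d$. As $T_d$ is non-empty and bound variables are distinct, the quantifiers over $T_d$ can be moved back to their original positions. So $\varphi$ holds.

Let $\HH(S)$ consist of all $\psi\eta$ such that $\psi$ holds under an environment $\eta$ with values in $S$. Properties (H1) and (H2) are immediate. For (H3), take the instantiated Skolem term, whose arguments lie in $S$.
\qed\end{proof}

\subsection{Construction of models}

\begin{lemma}\label{lem:dl}
If $\K$ is an inconsistent \alchb\ KB of size $n$, then the set of $d$-instances for $\pi(\K)$ is valid for some $d=2^{O(n)}$ computable from $\K$. If $\K$ is an \alc\ KB without a TBox, then $d=O(n)$ suffices.
\end{lemma}

\begin{proof}
Let $\mathrm{cl}$ be the least set that is closed under subconcepts and $\nn$ and contains the concepts asserted in $\K$, the concept $\nn D\sqcup E$ for each $D\sub E$, and $r,\neg r,\pf r,\neg\pf r$ for each role name $r$ of $\K$. It has $O(n)$ members. Let $c$ be the number of individual names, and put $\Lambda=2\cdot4^{|\mathrm{cl}|}$ and $d=c+2\Lambda$. Suppose that $J$ makes all $d$-instances false, and take $\HH$ from Lemma~\ref{lem:hintikka}, identifying sentences that differ only in the names of bound variables. We build a bi-ordered model of $\K$.

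\paragraph{Labels.}
Below, $q\prec p$ is evaluated in $J$. By (H1), (H2) and the order axioms, $\prec$ is transitive on the items over any admissible set $S$. For an item $p$ over $S$, let
\begin{align*}
\LL_S(p)&=\{Y\in\mathrm{cl}\mid\pi_p(Y)\in\HH(S)\},\\
\BB_S(p)&=\{Y\mid\pf Y\in\LL_S(p')\text{ for some item $p'$ over $S$ with $p=p'$ or $p\prec p'$}\}.
\end{align*}
The \emph{label} $\lambda_S(p)$ consists of these two sets and the kind of $p$ (term or pair). There are at most $\Lambda$ labels. Let $\GG_j$ be the set of labels $\lambda_S(p)$ with $|S|\leq c+2j$. The non-empty sets $\GG_0\subseteq\dots\subseteq\GG_\Lambda$ cannot all be different, so we can fix $j<\Lambda$ with $\GG_j=\GG_{j+1}$.

\paragraph{Nodes and edges.}
We construct \emph{nodes} and \emph{edges}, where an edge is a pair of nodes. Each node or edge $e$ has a label in $\GG_j$, with components $\LL(e)$ and $\BB(e)$. Initially, the nodes are the individual names and all their pairs are edges. They are labelled by $\lambda_{S_0}$, where $S_0$ is the set of individual names.

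Every node or edge $e$ is expanded once, in breadth-first order. To expand it, choose $S$ and $p$ such that $|S|\leq c+2j$ and $\lambda_S(p)$ is the label of $e$, and do the following.
\begin{enumerate}
\item For each $\exists R.D\in\LL(e)$, (H3) and (H2) give $S'=S\cup\{t\}$ with $R\in\LL_{S'}(p,t)$ and $D\in\LL_{S'}(t)$. Add a new node $v$ labelled $\lambda_{S'}(t)$, and the edge $(e,v)$ labelled $\lambda_{S'}(p,t)$.
\item For each $\neg\pf Y\in\LL(e)$ with $\nn Y\notin\LL(e)$, (H2) and (H3) give $S'\supseteq S$ with at most two more terms, and an item $q\prec p$ over $S'$ with $\pf Y\in\LL_{S'}(q)$. If $q$ is a term, add a new node $e'$. If $q=(t,u)$, add two new nodes labelled $\lambda_{S'}(t)$ and $\lambda_{S'}(u)$, and an edge $e'$ from the first to the second. In both cases label $e'$ by $\lambda_{S'}(q)$, and call it a \emph{$Y$-witness} of $e$.
\end{enumerate}
All new labels lie in $\GG_{j+1}=\GG_j$. The construction has two properties.
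\begin{description}
\item[(P1)] If $(u,v)$ is an edge and $\forall R.D\in\LL(u)$, then $\nn R\in\LL(u,v)$ or $D\in\LL(v)$.
\item[(P2)] If $e'$ is a witness of $e$ and $Y\in\BB(e)$, then $Y\in\BB(e')$ and $\nn Y\in\LL(e')$.
\end{description}
For (P1), the labels of $(u,v)$ and $v$ are $\lambda_{S'}(t_1,t_2)$ and $\lambda_{S'}(t_2)$ for one set $S'$, and $\LL(u)\subseteq\LL_{S'}(t_1)$ by (H1). So (H2) applies. For (P2), take $p'$ as in the definition of $\BB_S(p)$. Transitivity gives $q\prec p'$, so $Y\in\BB_{S'}(q)$. Applying (H2) to $\pi_{p'}(\pf Y)\in\HH(S')$ gives $\nn Y\in\LL_{S'}(q)$, since the literal $\neg(q\prec p')$ is false.

\paragraph{The interpretation.}
The domain of $\OO$ is the set of nodes. A concept or role name holds of those nodes or edges $e$ for which it belongs to $\LL(e)$. The two orders place $e'$ below $e$ iff $e'$ is reached from $e$ by one or more witness steps. Pairs that are not edges are incomparable with all pairs. Witness steps form a forest, so both relations are strict partial orders.

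They are also well-founded. Consider a chain $e_0,e_1,\dots$ of witness steps in which $e_i$ is a $Y$-witness. Then $Y\in\BB(e_i)$, and (P2) gives $\nn Y\in\LL(e_{i'})$ for all $i'>i$. No such $e_{i'}$ gets a $Y$-witness. So each $Y$ is used at most twice along the chain, and the chain is finite.

\paragraph{Satisfaction of $\K$.}
We claim that $Y\in\LL(e)$ implies $e\in Y^\OO$. We prove this first for roles and then for concepts, by induction on the number of constructors other than $\neg$. This number is the same for $Y$ and $\nn Y$.
\begin{itemize}
\item For names the claim is the definition of $\OO$. For negated names it follows from (H1), and for $\sqcap$ and $\sqcup$ from (H2).
\item For $\exists R.D$ it follows from step~1. For $\forall R.D$ it follows from (P1), because every pair in $R^\OO$ is an edge.
\item If $\pf Y\in\LL(e)$, then $Y\in\LL(e)\cap\BB(e)$. So $e\in Y^\OO$, and by (P2) nothing below $e$ is in $Y^\OO$.
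\item If $\neg\pf Y\in\LL(e)$, then either $\nn Y\in\LL(e)$, or $e$ has a witness $e'$ with $Y\in\LL(e')$. In neither case is $e$ a minimal member of $Y^\OO$.
\end{itemize}
By (H1) and (H2), the assertions of $\K$ are in the initial labels, every node label contains $\nn D\sqcup E$ for each $D\sub E$, and every edge label contains $\nn R$ or $R'$ for each $R\sub R'$. Hence $\OO$ satisfies $\K$.

\paragraph{The case of \alc\ without a TBox.}
Take $d=c+n$. Step~2 is never used, and we do without $\GG_j$. Expand each node with the very set $S$ and term from which its label was taken. A node at distance $i$ from the individual names then has $|S|\leq c+i$. Do not expand nodes at distance $n$. The same induction proves the claim at distance $i$ for concepts of quantifier depth at most $n-i$. This covers all assertions.
\qed\end{proof}

\begin{lemma}\label{lem:gf}
If $\varphi$ is an unsatisfiable sentence of size $n$ in guarded normal form, then its set of $d$-instances is valid for some $d=\exp_2(O(n\log n))$.
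\end{lemma}

\begin{proof}
A \emph{bag} of a structure consists of the $c$ constants and at most $n$ further elements. Its \emph{type} is the isomorphism type of the substructure that it induces, over the signature of $\varphi$. The number of types is bounded by some $\Lambda=\exp_2(O(n\log n))$. Let $d=c+n\Lambda$, and suppose that $J$ makes all $d$-instances false. Let $\GG_j$ be the set of types of those bags of $J$ that lie in an admissible set with at most $c+nj$ elements. As before, fix $j<\Lambda$ with $\GG_j=\GG_{j+1}$.

We build an increasing sequence of structures with distinguished bags. All distinguished bags have types in $\GG_j$, and the arguments of every true atom lie in one of them. Start with the restriction of $J$ to the constants.

Suppose a conjunct $\forall\bar x\,(\alpha\to\exists\bar y\,\beta)$ is violated by a tuple $\bar e$. Since $\alpha$ is true of $\bar e$, this tuple lies in a distinguished bag. Map that bag isomorphically to a bag of $J$ inside an admissible set $S$ with $|S|\leq c+nj$, and let $\bar t$ be the image of $\bar e$. The Skolem terms $\bar u$ for $\bar y$ at $\bar t$ make $\beta$ true in $J$. The constants, $\bar t$ and $\bar u$ form a bag whose type is in $\GG_{j+1}=\GG_j$. Add a copy of it as a new distinguished bag, identifying the constants with themselves and $\bar t$ with $\bar e$, and using fresh elements for the rest. The old structure and the copy agree on the shared part, so no old bag changes its type.

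If violations are treated fairly, the union satisfies all conjuncts of this form. It satisfies the ground conjuncts because $J$ does. It satisfies the universal conjuncts because every true guard lies in a bag isomorphic to a bag of $J$ inside $T_d$. So $\varphi$ is satisfiable.
\qed\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
The matrix of an inconsistent input of size $n$ has a connection tree
\begin{enumerate}
\item of depth at most $\exp_1(n^{O(1)})$ and size at most $\exp_2(n^{O(1)})$, for \alc\ KBs without a TBox;
\item of depth at most $\exp_2(O(n))$ and size at most $\exp_3(O(n))$, for \alchb\ KBs;
\item of depth at most $\exp_3(n^{O(1)})$ and size at most $\exp_4(n^{O(1)})$, for sentences in guarded normal form.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:count} with Lemmas~\ref{lem:dl} and~\ref{lem:gf}. In all cases $\rho=O(n)$. In cases 1 and 3 we have $w=O(n)$. In case~2 we have $w=2^{O(n)}$, because the translation of $\pf Y$ or $\neg\pf Y$ contains at most three translations of $Y$ or $\nn Y$. As also $d=2^{O(n)}$, this gives $\nu=2^{O(n)}$.
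\qed\end{proof}

\subsection{The procedure}

Given an \alchb\ KB $\K$, compute $d$ and $\nu$ as in Lemmas~\ref{lem:dl} and~\ref{lem:count}. The procedure $\mathbf{Bounded}(\K)$ searches depth-first for a connection tree for $M(\K)$ that has depth at most $2^\nu$ and applies only $d$-instances. It uses no blocking, and it returns \emph{True} iff it finds such a tree.

\begin{theorem}[Termination, soundness and completeness]
For every \alchb\ KB $\K$ of size $n$, $\mathbf{Bounded}(\K)$ terminates within space $\exp_2(O(n))$ and time $\exp_3(O(n))$. It returns \emph{True} iff $\K$ is inconsistent.
\end{theorem}

\begin{proof}
If a tree is found, then $M(\K)$ is valid by Lemma~\ref{lem:sound}, so $\K$ is inconsistent. If $\K$ is inconsistent, a suitable tree exists by Lemmas~\ref{lem:dl} and~\ref{lem:count}.

The matrix has at most $2^w$ clauses, each with at most $w$ variables. So there are at most $2^w|T_d|^w=\exp_2(O(n))$ choices of a clause and a substitution, and each instance can be written in space $\exp_2(O(n))$. All subgoals are ground, so they can be solved independently of each other. The search is thus a recursion of depth $\exp_2(O(n))$ in which each call makes at most $\exp_2(O(n))$ further calls.
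\qed\end{proof}

By Theorem~\ref{thm:lower}, both bounds are optimal, up to the constant in $O(n)$, among complete procedures that construct a connection proof for $M(\K)$ step by step and store the active path.

\section{Example of a blocked proof}\label{sec:example}

The blocking test of~\cite{source} compares sets of concepts. The set $\tau(t)$ consists of the concepts that occur with argument $t$ on the active path, extended by the literal under consideration. A new copy of a clause is blocked if $\tau(t)\subseteq\tau(t^-)$ for its term $t$ and the term $t^-$ of the previous copy. These terms are not specified further in~\cite{source}. We take them to be the values of the same variable in two successive copies of the clause on the branch.

Consider any connection tree for $M(\K_n)$, and let $h=2^{n+1}-1$. Apply the marking from Proposition~\ref{prop:ladder} with $m=0$, exchanging the two copies if necessary. Follow the marked branch that always takes the token with index~$1$. By~\eqref{eq:shape}, it begins with negated atoms of $J(\Pi')$, which contain no unprimed Skolem symbol. It then visits every level of the ladder. Its first tokens are
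\[
\Out_1(a),\quad\Out_1(g(a)),\quad\Out_1(g^2(a)),\quad\dots,\quad\Out_1(g^h(a)),
\]
where $g$ is the Skolem symbol for $r$. Each step between them applies a new copy of the clause
\[
\{\,r(x,y),\ \Out_1(y),\ \Out_2(y),\ \neg\Out_1(x)\,\}.
\]
Already for $n=1$ there are three copies. When the third is added, the terms $g(a)$, $g^2(a)$ and $g^3(a)$ all have the set of concepts $\{\Out_1\}$. So the third copy is blocked by the second, whether one compares the values of $x$ or those of $y$. Thus $\K_1$ is inconsistent but has no unblocked proof, and in this reading the completeness theorem of~\cite{source} fails.

The reason is that an active path carries only some of the concepts of a term. The counter values that tell the terms $g^i(a)$ apart are checked on other branches. Tolerating more repetitions helps very little, as the next statement shows. It does not depend on any reading of the test.

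\begin{corollary}[Blocking]
Every connection tree for $M(\K_n)$ has a branch on which at least $\exp_2(n)$ distinct terms have the same non-empty set of concepts. Every restriction of the calculus that is complete for Horn \alc\ KBs must admit such a branch.
\end{corollary}

\begin{proof}
On the marked branch just described, each of the $2^h\geq\exp_2(n)$ leaves of the frame has the set of concepts $\{\In_1,\Out_1\}$. Its last token is $\In_1(a)$. By Step~1 of Proposition~\ref{prop:ladder}, this node is extended. If the fact $\In_1(a)$ is applied there, the branch ends. Any other applicable instance produces a child $\ell(t,a)$ or $r(t,a)$. Such a child cannot be extended, as no clause has a matching head, and cannot be reduced, as the branch has no negative unprimed literal. So the marked branch is a full branch of the tree.
\qed\end{proof}

\section{Concluding remarks}

The clausal connection calculus can be turned into a decision procedure for \alchb. The price is doubly exponential paths and triply exponential proofs, and it is already due for Horn \alc. Disjunction, role hierarchies and the two typicality operators add no further exponential. Changing the blocking condition or the start clause does not lower the price. Neither do local lemmas, weak connectedness, or $2^n$ rounds of resolution on the KBs $\K_n$ of size $O(n)$.

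These are worst-case results, and they say nothing against good performance on ontologies met in practice. They also concern a specific family of calculi. We make no claim about cut or folding-up~\cite{lmg}, about the combination of local lemmas with weak connectedness, about non-clausal calculi, or about preprocessing that introduces new predicates. A complete connection-based reasoner with singly exponential worst-case cost on \alc\ has to leave the family studied here. It would be useful to know the exact cost of each of these extensions, and that of the calculus for DLs with number restrictions and nominals, where equality enters the matrix.

\end{document}
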